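# AW-Convergence of Non Convex Multiple Integrals and Stability of Null Lagrangians

Claude

*Autonomous unpublished manuscript*

We characterize, in terms of the integrands, the AW-convergence of functionals $\int_\Omega f_n(x,\nabla u)\,dx$ on $W_0^{1,p}(\Omega;\mathbb R^m)$, where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\ge2$ and $1<p<\infty$. The $f_n$ are arbitrary nonnegative normal integrands, and the limit is given by a nonnegative normal integrand with growth at most $p$.
If $p\notin\{2,\dots,\min(m,d)\}$, the functionals converge if and only if the integrands converge, in a weighted epigraphical sense, up to null Lagrangians. At each remaining exponent this is false, and the exact criterion also involves minors of order $p$ whose coefficients vary slowly with $\log|\nabla u|$.
The main step is a quantitative version of the classical description of null Lagrangians. We give applications to dominated convergence and to well-posed problems.

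*Keywords:* AW-convergence, multiple integrals, null Lagrangians, well-posedness

*2020 Mathematics Subject Classification:* 49J45, 49K40, 39B82

## 1. Introduction

This paper determines when non convex integrals
$$F_n(u)=\int_\Omega f_n(x,\nabla u)\,dx,\qquad u\in W^{1,p}_0(\Omega;\mathbb R^m),$$
converge in the sense of Attouch and Wets [3] to an integral $F$ of the same form. Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\geq2$ and $1<p<\infty$. The integrands are normal and nonnegative, and the limit integrand $f$ has growth at most $p$. We do not treat integrands that also depend on $u$.

The question comes from the stability of minimizers. Tikhonov well-posed problems are stable under AW-perturbations. This was shown by Beer and Lucchetti [5] for convex functions, and by Villa [20] for non convex functions with equibounded sublevel sets. To use these results one has to recognize AW-convergence from the data of the problem.

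Theorem 4.3 of [20] gives a sufficient condition for functionals on $L^p$, which contain no derivatives. It requires a linear bound on the integrands, and so excludes coercivity of order $p$. Sufficient conditions for other variational convergences are in [14] and, in connection with Ulam's stability problem, in [6]. We know of no earlier necessary and sufficient condition for the AW-convergence of non convex multiple integrals.

There are two obstacles. A gradient that is modified pointwise is no longer a gradient. Moreover a functional does not determine its integrand, because of null Lagrangians. These are classically known to be combinations of minors [4], but for a convergence theorem we must describe the integrands whose functional is only *small*.

We do this in Section 3. Suppose that a Carathéodory integrand $g$ with growth at most $p$ satisfies $|\int_\Omega g(x,\nabla u)\,dx|\le\epsilon$ on the unit ball. If $p\notin\{2,\dots,\min(m,d)\}$, Theorem 3.6 gives a null Lagrangian $N$ with
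$$|g(x,\xi)-N(x,\xi)|\le a(x)+C\epsilon|\xi|^p,\qquad\|a\|_1\le C\epsilon .$$
At the remaining exponents exactly one more kind of term appears. For $m=d=p=2$ it is $b(x,|\xi|)\det\xi$, where $b$ varies slowly with $\log|\xi|$ and $b(\cdot,t)$ has small mean oscillation on discs of area at most $t^{-2}$.

In Section 4 we prove the main result, Theorem 4.4: $F_n$ AW-converges to $F$ if and only if, after subtracting such terms, the epigraphs of the integrands are close up to an error $a_n(x)+\epsilon_n|\xi|^p$, with $\|a_n\|_1\to0$ and $\epsilon_n\to0$. No convexity, continuity or coercivity is assumed, and the $f_n$ may take the value $+\infty$. Examples show that neither the additional terms nor the growth condition on $f$ can be removed. In Section 5 we deduce a dominated convergence theorem which admits coercive integrands, and the stability of well-posed problems under equicoercive perturbations.

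Section 3 has predecessors for special integrands. The role of BMO for $b(x)\det\nabla u$ was found by Coifman, Lions, Meyer and Semmes [7]. Hytönen [13] treated this integrand for $p>d$, and we borrow from him the use of random signs. Bounded quadratic forms were characterized by Maz'ya and Verbitsky [16]. The cancellation in $\det\nabla u\,\log|\nabla u|$ goes back to Müller [17] and to Greco and Iwaniec [12]. A logarithmic obstruction at a critical exponent also occurs in the stability of additive maps [11]. What we add is that these known cancellations account for all integrands with a small functional.

## 2. Definitions and preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\ge2$, $m\geq 1$ and $1<p<\infty$. The space $\mathbb M=\mathbb R^{m\times d}$ has the Euclidean norm, and $X=W_0^{1,p}(\Omega;\mathbb R^m)$ has the norm $\|u\|=\|\nabla u\|_p$. Functions with zero boundary values are extended by zero. The letter $C$ denotes constants depending only on $\Omega,m,p$. Pointwise statements hold for $x$ outside a null set independent of the other variables. Integrals are over $\Omega$ unless otherwise indicated.

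**Definition 2.1.** Let $F,F_n:X\to[0,+\infty]$ be lower semicontinuous. We write $F=\tau_{aw}-\lim F_n$ if, for every bounded $S\subset X\times\mathbb R$,
$$\sup_{y\in S\cap\operatorname{epi}F}\operatorname{dist}(y,\operatorname{epi}F_n)\to0,\qquad \sup_{y\in S\cap\operatorname{epi}F_n}\operatorname{dist}(y,\operatorname{epi}F)\to0,$$
where $\sup\emptyset=0$.

When $F$ is bounded on bounded sets, this says that for every bounded sequence $u_n$ there are $v_n,v_n'\in X$ with
$$\|v_n-u_n\|+\|v'_n-u_n\|\to0,\quad F_n(v_n)\le F(u_n)+o(1),\quad F(v_n')\le F_n(u_n)+o(1).\tag{1}$$
No bound on $F_n(u_n)$ is needed, since we can take $v_n'=u_n$ whenever $F_n(u_n)>F(u_n)$.

A *normal integrand* is here a Lebesgue$\,\otimes\,$Borel measurable function $f:\Omega\times\mathbb M\to[0,+\infty]$ such that $f(x,\cdot)$ is proper and lower semicontinuous. For $\lambda>0$ its regularization
$$f^\lambda(x,\xi)=\min_{\eta\in\mathbb M}\{f(x,\eta)+\lambda|\eta-\xi|^p\}$$
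is a Carathéodory function, that is, finite, measurable in $x$ and continuous in $\xi$. It increases with $\lambda$, and $f^\lambda\le f$. Pointwise minimizers of normal integrands will always be chosen measurably, as we may by [18]. For an integrand $g$ we put
$$[g]=\sup_{\|u\|\le1}\Big|\int g(x,\nabla u)\,dx\Big|.$$

The letter $I$ denotes a subset of $\{1,\dots,m\}$ with $|I|\le d$ elements. We write $\xi^I\in\Lambda^{|I|}=\Lambda^{|I|}(\mathbb R^d)$ for the exterior product of the rows of $\xi$ indexed by $I$, and $\xi^\emptyset=1$. The components of $\xi^I$ are minors of $\xi$, and $|\xi^I|\le|\xi|^{|I|}$. For $v=(v_1,\dots,v_k)$ we set $Jv=\mathrm dv_1\wedge\dots\wedge\mathrm dv_k$. A *coordinate form* is a form $\alpha=\mathrm dx_{i_2}\wedge\dots\wedge\mathrm dx_{i_k}$, with $\alpha=1$ if $k=1$.

A field $\beta\in L^1(U;\Lambda^k)$, $k\ge1$, is *divergence free* in the open set $U$ if $\int_U\beta\cdot\mathrm d\omega=0$ for all $\omega\in C_c^\infty(U;\Lambda^{k-1})$. By mollification we then have $\int_U\beta\cdot Jv=0$ whenever $v$ is Lipschitz and $v_1$ has compact support in $U$. For a ball $B$ put
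$$\operatorname{osc}(b,B)=\inf\Big\{\frac1{|B|}\int_B|b-\beta|\,dx:\ \beta\text{ divergence free in }B\Big\}.$$
For $k=d$ the divergence free fields on $B$ are the constants, so this is the usual mean oscillation.

**Definition 2.2.** A *null Lagrangian* is a function
$$N(x,\xi)=\sum_{|I|\le p}c_I(x)\cdot\xi^I,\qquad c_I\in L^{p/(p-|I|)}(\Omega;\Lambda^{|I|}),$$
where $\int c_\emptyset=0$ and the other $c_I$ are divergence free in $\Omega$. Here $p/0=\infty$.

By density and Hölder's inequality, $\int N(x,\nabla u)\,dx=0$ for every $u\in X$.

**Definition 2.3.** The exponent $p$ is *critical* if it is an integer with $2\le p\le\min(m,d)$. A *logarithmic Lagrangian of size $\delta$* is a function
$$L(x,\xi)=\sum_{|I|=p}b_I(x,|\xi|)\cdot\xi^I,\qquad L(x,0)=0,$$
where each $b=b_I:\Omega\times(0,\infty)\to\Lambda^p$ is a bounded Carathéodory function such that:

1. $|b(x,s)-b(x,t)|\le\delta$ whenever $t\le s\le2t$;
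2. $\operatorname{osc}(b(\cdot,t),B)\le\delta$ for all $t>0$ and all balls $B\subset\Omega$ with $t^p|B|\le1$.

If $p$ is not critical, the sum is empty and $L=0$.

The coefficients $b_I$ themselves need not be small. Iterating condition 1 gives
$$|b(x,s)-b(x,t)|\le2\delta\,\frac st,\quad\text{hence}\quad|b(x,s)-b(x,t)|\,t^p\le2\delta s^p\qquad(0<t\le s).\tag{2}$$

We recall three tools. The first is Theorem 1 of [2], applied to each row.

**Theorem 2.4 (Alberti).** *Let $U\subset\Omega$ be open, $z\in L^p(U;\mathbb M)$ and $0<\sigma<1$. There are an open set $A\subset U$ and $\varphi\in W_0^{1,p}(U;\mathbb R^m)$ such that $|A|\le\sigma|U|$, $\nabla\varphi=z$ a.e. in $U\setminus A$, and $\|\nabla\varphi\|_p\le C\sigma^{-1}\|z\|_p$.*

For a bounded Lipschitz domain $U$ and $1<q<\infty$, the operator $\mathrm d:W_0^{1,q}(U;\Lambda^{k-1})\to L^q(U;\Lambda^k)$ has closed range, by Theorem 1.1 of [9]. Thus each element of the range has a primitive $\omega$ with $\|\nabla\omega\|_q$ bounded by a constant times $\|\mathrm d\omega\|_q$. The Hahn–Banach theorem turns this into the following statement, where $q'$ is the conjugate exponent.

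**Theorem 2.5.** *Let $U$ be $\Omega$ or a ball, $1<q<\infty$, $1\le k\le d$ and $c\in L^{q'}(U;\Lambda^k)$. Suppose that $|\int_Uc\cdot(\mathrm dw\wedge\alpha)|\le M\|\nabla w\|_q$ for all $w\in C_c^\infty(U)$ and all coordinate forms $\alpha$. Then $\|c-\beta\|_{q'}\le C_qM$ for some $\beta$ divergence free in $U$. By scaling, $C_q$ is the same for all balls.*

The third tool is Lipschitz truncation [1], combined with a Whitney covering [19]. We denote by $\mathcal M$ the uncentered Hardy–Littlewood maximal operator.

**Lemma 2.6.** *Let $U$ be $\Omega$ or a ball, and let $u\ne0$ be smooth and compactly supported in $U$, with values in $\mathbb R$ or $\mathbb R^m$. Put $W=\mathcal M|\nabla u|$ and $E_j=\{x\in U:W(x)>2^j\}$ for $j\in\mathbb Z$. There are:*

1. *$C2^j$-Lipschitz maps $u_j$, equal to $u$ outside $E_j$, with $u_j=0$ for all sufficiently negative $j$ and $u_j=u$ for all large $j$;*
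2. *countable families $\mathcal B_j$ of open balls $B\subset E_j$ with $\sum_{B\in\mathcal B_j}1_B\le C1_{E_j}$;*
3. *$C2^j$-Lipschitz maps $h_{j,B}$, supported in $\frac12B$, with $\nabla(u_{j+1}-u_j)=\sum_{B\in\mathcal B_j}\nabla h_{j,B}$ a.e.*

**Proof.** We have the standard inequalities $|u(x)-u(y)|\le C|x-y|(W(x)+W(y))$ and $|u(x)|\le C\operatorname{dist}(x,\partial U)W(x)$. The second holds because the complement of $U$ has uniformly positive density at boundary points. So $u$ is $C2^j$-Lipschitz on $\mathbb R^d\setminus E_j$, and we let $u_j$ be a Lipschitz extension. On $U$, the function $W$ lies between two positive constants, which gives 1.

Take a Whitney covering of $E_j$ by balls $\frac12B$ satisfying 2, with radii $r_B$ comparable to the distance of their centers from $\partial E_j$. Let $\chi_B$ be a subordinate locally finite partition of unity with $|\nabla\chi_B|\le C/r_B$. The map $u_{j+1}-u_j$ vanishes outside $E_j$, so it is bounded by $C2^jr_B$ on $B$. Put $h_{j,B}=\chi_B(u_{j+1}-u_j)$. □

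We shall often use the geometric sum
$$\sum_j2^{js}1_{E_j}\le C_sW^s\qquad(s>0).\tag{3}$$

## 3. Stability of null Lagrangians

We begin with a weighted form of Theorem 2.4.

**Lemma 3.1.** *Let $0\le w\in L^1(U)$. Theorem 2.4 remains true with $\int_Aw\le\sigma\int_Uw$ in place of $|A|\le\sigma|U|$, and with a constant independent of $w$.*

**Proof.** If $w=0$, take $A=U$ and $\varphi=0$. Otherwise choose finitely many compact sets $K_j\subset\{2^j\le w<2^{j+1}\}$ of positive measure, outside which the integral of $w$ is at most $\frac\sigma2\int_Uw$. Choose disjoint open sets $U_j$ with $K_j\subset U_j\subset U$ and $|U_j|\le2|K_j|$.

Theorem 2.4 in $U_j$, with parameter $\sigma/8$, gives $A_j$ and $\varphi_j$, and
$$\int_{A_j\cap K_j}w\le2^{j+1}\frac\sigma4|K_j|\le\frac\sigma2\int_{K_j}w.$$
Take $\varphi=\sum\varphi_j$ and $A=U\setminus\bigcup(K_j\setminus A_j)$. □

The next lemma converts integral bounds on gradients into pointwise bounds. Its second half is Krasnoselskii's classical argument for superposition operators.

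**Lemma 3.2.** *Let $Z\subset\mathbb M$ be closed, with $0\in Z$, and let $h:\Omega\times\mathbb M\times Z\to[0,\infty)$ be Carathéodory. Suppose that $\int h(x,\nabla u,\zeta)\le M$ whenever $\|u\|\le\frac12$ and $\zeta:\Omega\to Z$ is simple with $\|\zeta\|_p\le\frac14$. Then*
$$h(x,\xi,\zeta)\le a(x)+CM(|\xi|^p+|\zeta|^p)$$
*for some $a\geq0$ with $\|a\|_1\le2M$.*

**Proof.** Let $y=(z,\zeta)$ be a simple function with values in $\mathbb M\times Z$ and $\|y\|_p\le r$. Apply Lemma 3.1 to $z$, with $\sigma=\frac12$ and $w=\min\{h(x,y),T\}$. If $r=r(\Omega,m,p)\le\frac14$ is small, then $\|\varphi\|\le\frac12$, so $\int w\le2\int_{\Omega\setminus A}w\le2M$. Letting $T\to\infty$ gives $\int h(x,y)\le2M$.

For an arbitrary simple $y$, split $\Omega$ into at most $1+r^{-p}\|y\|_p^p$ sets $S$ with $\|y1_S\|_p\le r$. We obtain
$$\int\big(h(x,y)-2Mr^{-p}|y|^p\big)\le2M.$$
Let $a(x)=\sup_y(h(x,y)-2Mr^{-p}|y|^p)$. This is the increasing limit of the maxima over the first $i$ points of a dense sequence starting with $0$. Each maximum is attained by a simple function, so $\int a\le2M$. □

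Let $Q\subset\mathbb M$ be the cube of matrices with entries in $[-1,1]$, and let $\mathcal N$ be the space of polynomials $\sum_I\gamma_I\cdot\xi^I$. For $\phi\in C(Q)$ put
$$\delta(\phi)=\sup\{|\phi(\xi+\zeta)+\phi(\xi-\zeta)-2\phi(\xi)|:\ \xi\pm\zeta\in Q,\ \operatorname{rank}\zeta\le1\}.$$
The following estimate is of the type introduced by Whitney [21].

**Lemma 3.3.** *There is a linear map $\Pi:C(Q)\to\mathcal N$, depending only on the values at the vertices of $Q$, such that $\max_Q|\phi-\Pi\phi|\le C\delta(\phi)$.*

**Proof.** Let $e\in C[-1,1]$ vanish at $\pm1$ and have second differences bounded by $\delta$. Use the second difference centered at a maximum point of $|e|$ and reaching the nearer endpoint. It gives $2\max|e|\le\delta+\max|e|$, so $|e|\le\delta$.

Hence affine interpolation in one entry of $\xi$ changes $\phi$ by at most $\delta(\phi)$. These $md$ interpolation operators are contractions of $C(Q)$. Their product $P$ therefore satisfies $|\phi-P\phi|\le md\,\delta(\phi)$, and so $\delta(P\phi)\le C\delta(\phi)$.

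The range of $P$ is the finite dimensional space of polynomials that are affine in each entry. On this space $\delta$ is a seminorm. Its kernel consists of the polynomials that are affine on rank-one lines, and thus equals $\mathcal N$ ([10], Theorem 5.20). Take $\Pi=\pi P$, where $\pi$ is a linear projection onto $\mathcal N$. □

**Lemma 3.4.** *Let $1\le k\le d$.*

1. *Let $U$ be $\Omega$ or a ball, $0\ne w\in C_c^\infty(U)$, and let $\alpha$ be a coordinate form of degree $k-1$. With the notation of Lemma 2.6 for $w$, there are $C$-Lipschitz maps $v_{j,B}$ into $\mathbb R^k$, compactly supported in $B$, such that a.e.*
$$\mathrm dw\wedge\alpha=\sum_j\sum_{B\in\mathcal B_j}2^jJv_{j,B}.$$
2. *Let $v^1,\dots,v^l$ be Lipschitz maps into $\mathbb R^k$. Let $S_1,\dots,S_l$ be independent and uniformly distributed among the $k\times k$ diagonal matrices with diagonal entries $\pm1$ and determinant $1$. Then*
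$$\mathbb E\,J\Big(\sum_iS_iv^i\Big)=\sum_iJv^i.\tag{4}$$

**Proof.** 1. Let $y$ be the center of $B$. Take $\chi\in C_c^\infty(B)$ equal to $1$ on $\frac12B$, with $|\nabla\chi|\le C/r_B$, and put
$$v_{j,B}=\big(2^{-j}h_{j,B},\ (x_{i_2}-y_{i_2})\chi,\ \dots,\ (x_{i_k}-y_{i_k})\chi\big).$$

2. Expand by multilinearity. The product of a nonempty proper subset of the diagonal entries of $S_i$ has mean zero, so all mixed terms disappear. □

We first show that a logarithmic Lagrangian of small size has a small functional.

**Proposition 3.5.** *If $L$ is a logarithmic Lagrangian of size $\delta$, then*
$$\Big|\int L(x,\nabla u)\,dx\Big|\le C\delta(1+\|u\|)^{p+1}\qquad\text{for all }u\in X.$$

**Proof.** We may suppose that $p$ is critical, that $L=b(x,|\xi|)\cdot\xi^I$ and, by density, that $0\neq u\in C_c^\infty$. By (2), $|L(x,s\xi)-s^pL(x,\xi)|\le2\delta s^{p+1}|\xi|^p$ for $s\ge1$. In view of the maximal theorem, it is then enough to prove the bound $C\delta$ when $W=\mathcal M|\nabla u|$ satisfies $\|W\|_p\le1$.

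Use Lemma 2.6 and write $(\nabla u)^I=\sum_jD_j$, where $D_j=(\nabla u_{j+1})^I-(\nabla u_j)^I$. Then $|D_j|\le C2^{jp}1_{E_j}$. Replace $b(x,|\nabla u|)$ first by $b(x,W)$ and then, in the $j$-th term, by $b(x,2^j)$. By (2) and (3),
$$\Big|\int L(x,\nabla u)-\sum_j\int b(x,2^j)\cdot D_j\Big|\le2\delta\int W^p+C\delta\int W\sum_j2^{j(p-1)}1_{E_j}\le C\delta.$$

The form $D_j$ is a sum of $p$ terms $\pm\mathrm dh\wedge\mathrm dv_2\wedge\dots\wedge\mathrm dv_p$. Here $h$ is a component of $u_{j+1}-u_j$, and the $v_i$ are components of $u_j$ or $u_{j+1}$. Decompose $\mathrm dh$ by Lemma 2.6. The term corresponding to $B\in\mathcal B_j$ is supported in $B$, bounded by $C2^{jp}$, and orthogonal to the divergence free fields in $B$. Since $2^{jp}|B|\le\|W\|_p^p\le1$, condition 2 of Definition 2.3 applies and gives
$$\sum_j\Big|\int b(x,2^j)\cdot D_j\Big|\le C\delta\sum_j2^{jp}|E_j|\le C\delta.\qquad\square$$

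The main result of this section is that no other cancellation is possible.

**Theorem 3.6.** *Let $g:\Omega\times\mathbb M\to\mathbb R$ be Carathéodory, with $|g(x,\xi)|\le a_0(x)+c_0|\xi|^p$ for some $a_0\in L^1$ and $c_0\ge0$. Let $\epsilon>0$ and $[g]\le\epsilon$. Then there are a null Lagrangian $N$, a logarithmic Lagrangian $L$ of size $C\epsilon$, and $a\ge0$ with $\|a\|_1\le C\epsilon$, such that*
$$|g(x,\xi)-N(x,\xi)-L(x,\xi)|\le a(x)+C\epsilon|\xi|^p.$$
*The constant $C$ does not depend on $a_0$ or $c_0$. If $p$ is not critical, then $L=0$.*

**Proof.** We may assume $\epsilon=1$ and $a_0>0$.

*Step 1: second differences.* Let $Z$ be the set of matrices of rank at most one, and put
$$\Delta(x,\xi,\zeta)=g(x,\xi+\zeta)+g(x,\xi-\zeta)-2g(x,\xi).$$
Let $\|u\|\le\frac12$, and let $\zeta=\sum_i1_{\Omega_i}\,y_i\otimes\nu_i$ be simple with $\|\zeta\|_p\le\frac14$. Here the $\Omega_i$ partition $\Omega$ and $|\nu_i|=1$. Consider the maps
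$$\varphi(x)=\sum_i\chi_i(x)\,l^{-1}\operatorname{dist}(l\,x\cdot\nu_i,\mathbb Z)\,y_i.$$
Take first $\chi_i\in C_c^\infty(\Omega)$ close to $1_{\Omega_i}$ in $L^p$, and then $l$ large. We get $\varphi_j\in X$ and measurable $s_j:\Omega\to\{\pm1\}$ with $\nabla\varphi_j-s_j\zeta\to0$ in $L^p$. Along a subsequence the convergence holds a.e. and is dominated in $L^p$.

For large $j$ we have $\|u\pm\varphi_j\|\le1$, so $|\int\Delta(x,\nabla u,\nabla\varphi_j)|\le4$. Since $\Delta$ is even in its last variable, dominated convergence gives $|\int\Delta(x,\nabla u,\zeta)|\le4$. Apply this to the restrictions of $\zeta$ to the sets where $\Delta(x,\nabla u,\zeta)$ is positive and negative. As $\Delta(x,\xi,0)=0$, we obtain $\int|\Delta(x,\nabla u,\zeta)|\le8$.

By Lemma 3.2 there is a function $\rho>0$, with $\|\rho\|_p\le1$, such that
$$|\Delta(x,\xi,\zeta)|\le C(\rho(x)^p+|\xi|^p+|\zeta|^p)\qquad(\zeta\in Z).\tag{5}$$
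Replacing $\rho^p$ by its average with $a_0/\|a_0\|_1$, we also have $|g|\le c_g(\rho^p+|\xi|^p)$ for some constant $c_g$. This constant will be used only qualitatively.

*Step 2: approximation at each scale.* Apply Lemma 3.3 to $\xi\mapsto g(x,t\xi)$. By (5) we obtain Carathéodory coefficients $c_I(x,t)$ such that, for $t\ge\rho(x)$,
$$\Big|g(x,\xi)-\sum_Ic_I(x,t)\cdot\xi^I\Big|\le Ct^p\ \text{ if }|\xi|\le t,\qquad|c_I(x,t)|\le Cc_gt^{p-|I|}.\tag{6}$$
The minors are linearly independent. Comparing two of these approximations on $\{|\xi|\le t\}$ therefore gives
$$|c_I(x,s)-c_I(x,t)|\le Ct^{p-|I|}\qquad(\rho(x)\le t\le s\le2t).\tag{7}$$
There are three cases.

- If $|I|>p$, then $c_I(x,s)\to0$ as $s\to\infty$. Summing (7) over dyadic scales gives $|c_I(x,t)|\le Ct^{p-|I|}$ for $t\geq\rho(x)$.
- If $|I|<p$, put $c_I(x)=c_I(x,\rho(x))$. This belongs to $L^{p/(p-|I|)}$ by (6). Summing (7) gives $|c_I(x,t)-c_I(x)|\le Ct^{p-|I|}$ for $t\geq\rho(x)$.
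- If $|I|=p$, put $b_I(x,t)=c_I(x,\max\{t,\rho(x)\})$. This is bounded and satisfies condition 1 of Definition 2.3, and hence (2), with $\delta=C$.

Taking $t=\max\{|\xi|,\rho(x)\}$ in (6), we conclude that
$$\Big|g(x,\xi)-\sum_{|I|<p}c_I(x)\cdot\xi^I-\sum_{|I|=p}b_I(x,|\xi|)\cdot\xi^I\Big|\le C(\rho(x)^p+|\xi|^p).\tag{8}$$

*Step 3: separation of the terms.* For $0\le k\le p$, let $G_k(u)$ be the integral, at $\xi=\nabla u$, of the terms with $|I|=k$ in the two sums in (8). Let $\|u\|\le1$ and $\frac12\le s\le1$. Then $G_k(su)=s^kG_k(u)$ for $k<p$. If $p$ is critical, then $|G_p(su)-s^pG_p(u)|\le C$.

By (8), the polynomial $\sum_ks^kG_k(u)$ is bounded by $C$ on $[\frac12,1]$. So each of its coefficients is bounded by $C$. In particular $|\int c_\emptyset|\le C$. Taking maps whose components outside $I$ vanish, we get, for $v\in W_0^{1,p}(\Omega;\mathbb R^{|I|})$,
$$\Big|\int c_I\cdot Jv\Big|\le C\|\nabla v\|_p^{|I|}\qquad\text{if }1\le|I|<p,\tag{9}$$
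$$\Big|\int b_I(x,|\nabla v|)\cdot Jv\Big|\le C\qquad\text{if }|I|=p\text{ and }\|\nabla v\|_p\le1.\tag{10}$$

*Step 4: the terms of order less than $p$.* Let $1\le k=|I|<p$ and $q=p/k>1$. Decompose $\mathrm dw\wedge\alpha$ as in Lemma 3.4, with $U=\Omega$. For a finite set of pairs $(j,B)$ consider the random map
$$V=\sum2^{j/k}S_{j,B}\,v_{j,B}.$$
By (3), $|\nabla V|\le CW^{1/k}$, so $\|\nabla V\|_p^k\le C\|\nabla w\|_q$. Apply (9) to $V$, take expectations by (4), and let the finite set increase. Since $\sum2^j|Jv_{j,B}|\le CW$ is bounded, we obtain
$$\Big|\int c_I\cdot(\mathrm dw\wedge\alpha)\Big|\le C\|\nabla w\|_q.$$
Theorem 2.5 gives a divergence free $\beta_I$ with $\|c_I-\beta_I\|_{q'}\le C$. By Young's inequality,
$$|(c_I-\beta_I)\cdot\xi^I|\le|c_I-\beta_I|^{q'}+|\xi|^p.$$
Let $\beta_\emptyset$ be $c_\emptyset$ minus its mean value. The null Lagrangian $N=\sum_{|I|<p}\beta_I\cdot\xi^I$ can now replace the first sum in (8), with an error of the required form. This completes the proof if $p$ is not critical.

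*Step 5: a stopping height.* Let $p$ be critical, fix $I$ with $|I|=p$, and write $b=b_I$. Suppose that $H\ge0$, $\|H\|_p\le3$, and that $V\in W_0^{1,p}(\Omega;\mathbb R^p)$ satisfies $|\nabla V|\le2H$. Applying (10) to $V/6$ and using (2), we find
$$\Big|\int b(x,H)\cdot JV\Big|\le C,\tag{11}$$
where the integrand is read as zero on $\{H=0\}$.

A *test map for $B$* is a Lipschitz map $v$ into $\mathbb R^p$, compactly supported in $B$, with $|\nabla v|\le1$. Let $\Gamma$ be a large constant. For $j\in\mathbb Z$ and an open ball $B\subset\Omega$, call $(j,B)$ *bad* if $2^{jp}|B|\le2^p$ and some test map $v^{j,B}$ for $B$ satisfies
$$\int b(x,2^j)\cdot Jv^{j,B}>\Gamma|B|.$$
For a family $\mathcal F$ of bad pairs put $H_{\mathcal F}=\sup_{(j,B)\in\mathcal F}2^j1_B$, with $H_\emptyset=0$.

Suppose that $\mathcal F$ is finite and $\|H_{\mathcal F}\|_p\le3$. For each $j$, Vitali's lemma selects disjoint balls of level $j$ whose total measure is at least $3^{-d}$ times the measure of the union of all the balls of that level. Write $\sum'$ for the sum over the selected pairs. Then
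$$\sum{}'\,2^{jp}|B|\ge3^{-d}\|H_{\mathcal F}\|_p^p,\qquad\sum{}'\,2^{js}1_B\le2H_{\mathcal F}^s\quad(s\ge1).$$
Thus (11) applies to $V=\sum'2^jS_{j,B}v^{j,B}$. By (4) and (2),
$$\begin{aligned}C&\ge\sum{}'\,2^{jp}\int_B b(x,H_{\mathcal F})\cdot Jv^{j,B}\\&\ge\Gamma\sum{}'\,2^{jp}|B|-C\int H_{\mathcal F}\sum{}'\,2^{j(p-1)}1_B\ \ge\ (3^{-d}\Gamma-C)\|H_{\mathcal F}\|_p^p.\end{aligned}$$
Given $\kappa\in(0,1]$, we can therefore choose $\Gamma=\Gamma(\Omega,m,p,\kappa)$ so that $\|H_{\mathcal F}\|_p\le3$ implies $\|H_{\mathcal F}\|_p\le\kappa$.

Adding one bad pair increases $\|H_{\mathcal F}\|_p$ by at most $2$. By induction, $\|H_{\mathcal F}\|_p\le\kappa$ for every finite $\mathcal F$. Let $H$ now correspond to the family of all bad pairs. By Lindelöf's theorem a countable subfamily gives the same function, so $\|H\|_p\le\kappa$.

Put $\tau=(\mathcal M(H^{3/2}))^{2/3}\ge H$. Since $p>3/2$, we can fix $\kappa=\kappa(d,p)$ so that $\|\tau\|_p\le1$. The theorem of Coifman and Rochberg [8], that a power less than one of a maximal function is an $A_1$ weight, gives
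$$\frac1{|B|}\int_B\tau\le C\operatorname*{ess\,inf}_B\tau\qquad\text{for every ball }B.\tag{12}$$

*Step 6: the terms of order $p$.* Define $b^*(x,t)=b(x,\max\{t,\tau(x)\})$. It is bounded and satisfies condition 1 of Definition 2.3 with $\delta=C$. By (2),
$$|b^*(x,|\xi|)-b(x,|\xi|)|\,|\xi|^p\le C\tau(x)^p,$$
so $b^*$ can replace $b$ in (8) with an error of the required form. It remains to verify condition 2.

Let $B\subset\Omega$ and $t^p|B|\le1$, and put $t_0=\max\{t,\operatorname{ess\,inf}_B\tau\}$. Then $t_0^p|B|\le1$. Choose $j$ with $t_0<2^j\le2t_0$. The pair $(j,B)$ is not bad, since otherwise $\tau\ge H\ge2^j>t_0$ a.e. in $B$. Changing the sign of one component if necessary, we see that $|\int b(x,2^j)\cdot Jv|\le\Gamma|B|$ for every test map $v$ for $B$.

On $B$ we have $\max\{t,\tau\}\ge t_0$, so (2) gives $|b^*(x,t)-b(x,2^j)|\le C\max\{t,\tau(x)\}/t_0$. By (12), the mean of the right side over $B$ is at most $C$. Hence
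$$\Big|\int b^*(x,t)\cdot Jv\Big|\le C|B|\qquad\text{if }t^p|B|\le1\text{ and }v\text{ is a test map for }B.\tag{13}$$

Finally fix $t$ and a ball $B_0\subset\Omega$ with $t^p|B_0|\le1$. Then (13) holds for every ball $B\subset B_0$. Lemma 3.4 with $U=B_0$ gives, for $w\in C_c^\infty(B_0)$,
$$\Big|\int_{B_0}b^*(x,t)\cdot(\mathrm dw\wedge\alpha)\Big|\le C\sum_j2^j|E_j|\le C\int_{B_0}W\le C|B_0|^{1/2}\|\nabla w\|_2.$$
By Theorem 2.5 with $q=2$, $\operatorname{osc}(b^*(\cdot,t),B_0)\le C$. Thus $L=\sum_{|I|=p}b_I^*(x,|\xi|)\cdot\xi^I$ is a logarithmic Lagrangian of size $C$. □

## 4. AW-convergence of non convex multiple integrals

We work from now on under the following assumption.

**Assumption 4.1.** The functions $f,f_n:\Omega\times\mathbb M\to[0,+\infty]$ are normal integrands, and $f(x,\xi)\le a_0(x)+c_0|\xi|^p$ for some $a_0\in L^1$ and $c_0\ge0$. On $X$ we set
$$F(u)=\int f(x,\nabla u)\,dx,\qquad F_n(u)=\int f_n(x,\nabla u)\,dx.$$

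These functionals are lower semicontinuous by Fatou's lemma, and AW-convergence is expressed by (1).

We first show that a field close to a gradient can be replaced by a gradient at almost no cost. One application of Alberti's theorem does not suffice, because the integrand may be infinite on the exceptional set, so we iterate. For related constructions of gradients with values in sufficiently dense sets, see Kirchheim [15].

**Lemma 4.2.** *There is $C_1=C_1(\Omega,m,p)\geq1$ with the following property. Let $g$ be a normal integrand with $g^\mu(x,\xi)\le\psi(x)+K|\xi|^p$, where $1\le\psi\in L^1$, $K\ge1$ and $\mu\ge C_1K$. For $u\in X$, $z\in L^p(\Omega;\mathbb M)$ and $0<\sigma<1$ put*
$$w_u=\psi+K|\nabla u|^p,\qquad E=\int w_u,\qquad D=\sigma^{-p}\|z-\nabla u\|_p^p.$$
*Then there are $v\in X$ and an open set $A\subset\Omega$ such that $\nabla v=z$ a.e. in $\Omega\setminus A$ and*
$$\int_Aw_u\le\sigma E,\qquad\int_Ag(x,\nabla v)\le C(\sigma E+KD),\qquad\|v-u\|^p\le C(D+E/\mu).$$

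**Proof.** We use the inequality $w_{u+\varphi}\le2^p(w_u+K|\nabla\varphi|^p)$. Lemma 3.1, applied to $z-\nabla u$ with weight $w_u$, gives $A_0=A$ and $u_0=u+\varphi$. They satisfy $\nabla u_0=z$ outside $A$, and
$$\int_Aw_u\le\sigma E,\qquad\|u_0-u\|^p\le CD,\qquad T_0:=\int_{A_0}w_{u_0}\le C(\sigma E+KD).$$

Given $u_i$ and $A_i$, put $T_i=\int_{A_i}w_{u_i}$ and choose a measurable $z_i$ on $A_i$ with
$$g(x,z_i)+\mu|z_i-\nabla u_i|^p\le w_{u_i}.$$
Apply Lemma 3.1 in $A_i$ to $z_i-\nabla u_i$, with weight $w_{u_i}$ and parameter $2^{-p-2}$. We obtain an open set $A_{i+1}\subset A_i$ and $u_{i+1}=u_i+\varphi_i$, where $\varphi_i\in W_0^{1,p}(A_i;\mathbb R^m)$. They satisfy $\nabla u_{i+1}=z_i$ in $A_i\setminus A_{i+1}$ and $\|\varphi_i\|^p\le CT_i/\mu$. If $C_1$ is large,
$$T_{i+1}\le2^p\big(2^{-p-2}+CK/\mu\big)T_i\le T_i/2.$$

Hence $u_i$ converges to some $v\in X$ with $\|v-u_0\|^p\le CT_0/\mu$, which gives the last estimate. Also $|A_i|\le T_i\to0$. Since $\nabla\varphi_i=0$ a.e. outside $A_i$, we have $\nabla v=z$ outside $A$ and $\nabla v=z_i$ in $A_i\setminus A_{i+1}$. Therefore $\int_Ag(x,\nabla v)\le\sum_iT_i\le2T_0$. □

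**Proposition 4.3.** *Under Assumption 4.1 the following are equivalent:*

(i) *$F=\tau_{aw}-\lim F_n$;*

(ii) *for every bounded sequence $u_n$ in $X$ there are $z_n,z_n'\in L^p(\Omega;\mathbb M)$ such that $\|z_n-\nabla u_n\|_p+\|z_n'-\nabla u_n\|_p\to0$ and*
$$\int f_n(x,z_n)\le F(u_n)+o(1),\qquad\int f(x,z'_n)\le F_n(u_n)+o(1).$$

*If they hold, there are $K\ge1$, $\mu_n\to\infty$ and $\psi_n\ge1$ such that, for large $n$,*
$$\max\{f,f_n^{\mu_n}\}\le\psi_n+K|\xi|^p,\qquad\|\psi_n\|_1\le K.\tag{14}$$
*Moreover there are $\lambda_n\le\mu_n$ with $\lambda_n\to\infty$ and $[f_n^{\lambda_n}-f^{\lambda_n}]\to0$.*

**Proof.** By (1), (i) implies (ii). Assume (ii). Testing the definition of $f_n^\mu$ with $z_n$, we see that $\limsup_n[f_n^\mu]\le[f]$ for each fixed $\mu$. If $\mu_n\to\infty$ slowly enough, then $[f_n^{\mu_n}]\le[f]+1$ for large $n$. Lemma 3.2 with $Z=\{0\}$ gives (14).

Thus, for large $n$, Lemma 4.2 applies with $\mu=\mu_n$ to both $f_n$ and $f$. Given $u_n,z_n$ as in (ii), choose $\sigma_n\to0$ with $\|z_n-\nabla u_n\|_p/\sigma_n\to0$. The lemma gives $v_n$ with $\|v_n-u_n\|\to0$ and $F_n(v_n)\le\int f_n(x,z_n)+o(1)$. The same argument for $f$ and $z_n'$ gives $v_n'$. This proves (1), and hence (i).

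For the last assertion, fix $\lambda>1$ and put $\sigma=\lambda^{-1/(p+1)}$. Let $\|u_n\|\le1$, and let $(g_n,h_n)$ be either $(f,f_n)$ or $(f_n,f)$. Choose $z_n$ with
$$g_n^\lambda(x,\nabla u_n)=g_n(x,z_n)+\lambda|z_n-\nabla u_n|^p.$$
For large $n$ we have $\lambda\le\mu_n$. By (14), the quantities of Lemma 4.2 then satisfy $E\le2K$ and $D\le2K\sigma^{-p}/\lambda=2K\sigma$. We obtain a bounded sequence $v_n$ and sets $A_n$ such that $\nabla v_n=z_n$ outside $A_n$ and
$$\int_{A_n}h_n^\lambda(x,\nabla u_n)\le2K\sigma,\qquad\int g_n(x,\nabla v_n)\le\int g_n(x,z_n)+CK^2\sigma.$$

By (1) there are $\tilde v_n$ with $\|\tilde v_n-v_n\|\to0$ and $\int h_n(x,\nabla\tilde v_n)\le\int g_n(x,\nabla v_n)+o(1)$. Outside $A_n$, test the definition of $h_n^\lambda$ with $\nabla\tilde v_n$. Since $h_n\ge0$,
$$\begin{aligned}\int h_n^\lambda(x,\nabla u_n)&\le2K\sigma+\int h_n(x,\nabla\tilde v_n)+\lambda\int_{\Omega\setminus A_n}|\nabla\tilde v_n-\nabla u_n|^p\\&\le CK^2\sigma+\int g_n(x,z_n)+\lambda\|z_n-\nabla u_n\|_p^p+o(1)\\&=CK^2\sigma+\int g_n^\lambda(x,\nabla u_n)+o(1).\end{aligned}$$
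The sequence $u_n$ was arbitrary, so $\limsup_n[f_n^\lambda-f^\lambda]\le CK^2\lambda^{-1/(p+1)}$. It suffices to let $\lambda_n\to\infty$ slowly. □

We can now prove the main result of the paper.

**Theorem 4.4.** *Under Assumption 4.1 the following are equivalent:*

(i) *$F=\tau_{aw}-\lim F_n$ on $W_0^{1,p}(\Omega;\mathbb R^m)$.*

(ii) *There are positive numbers $\epsilon_n\to0$, functions $a_n\ge0$ with $\|a_n\|_1\to0$, null Lagrangians $N_n$, and logarithmic Lagrangians $L_n$ of size $\epsilon_n$ with the following property. Put $e_n(x,\xi)=a_n(x)+\epsilon_n|\xi|^p$. For all large $n$, almost every $x$ and every $\xi\in\mathbb M$, there are $\eta,\eta'\in\mathbb M$ such that*
$$|\eta-\xi|^p\le e_n(x,\xi),\qquad f_n(x,\eta)\le f(x,\xi)+(N_n+L_n)(x,\xi)+e_n(x,\xi),\tag{15}$$
$$|\eta'-\xi|^p\le e_n(x,\xi),\qquad f(x,\eta')\le f_n(x,\xi)-(N_n+L_n)(x,\xi)+e_n(x,\xi).\tag{16}$$

*If $p$ is not critical, then $L_n=0$.*

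**Proof.** Assume (ii), and let $u_n$ be bounded. Let $z_n(x)$ and $z_n'(x)$ minimize $f_n(x,\cdot)$ and $f(x,\cdot)$, respectively, on the ball
$$\{\eta:|\eta-\nabla u_n(x)|^p\le e_n(x,\nabla u_n(x))\}.$$
We have $\int e_n(x,\nabla u_n)\to0$ and $\int N_n(x,\nabla u_n)=0$. Proposition 3.5 gives $\int L_n(x,\nabla u_n)\to0$. Integrating (15) and (16), we obtain condition (ii) of Proposition 4.3, and hence (i).

Assume (i), and take $\lambda_n,\psi_n,K$ from Proposition 4.3. For large $n$, the function $f_n^{\lambda_n}-f^{\lambda_n}$ is Carathéodory and has growth at most $p$, by (14). Theorem 3.6 gives $N_n,L_n,a_n,\epsilon_n$ of the kind described in (ii), with
$$|f_n^{\lambda_n}-f^{\lambda_n}-N_n-L_n|\le e_n.\tag{17}$$
Increase $a_n$ by $\psi_n/\lambda_n$ and $\epsilon_n$ by $K/\lambda_n$. Let $\eta$ and $\eta'$ attain the minima defining $f_n^{\lambda_n}(x,\xi)$ and $f^{\lambda_n}(x,\xi)$. By (14), both $|\eta-\xi|^p$ and $|\eta'-\xi|^p$ are at most $e_n(x,\xi)$. By (17),
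$$f_n(x,\eta)\le f_n^{\lambda_n}(x,\xi)\le(f+N_n+L_n+e_n)(x,\xi),$$
$$f(x,\eta')\le f^{\lambda_n}(x,\xi)\le(f_n-N_n-L_n+e_n)(x,\xi).\qquad\square$$

**Remark 4.5.** Conditions (15) and (16) are a weighted, pointwise form of the Kenmochi conditions of [3]. For scalar problems no exponent is critical, and $N_n(x,\xi)=c_n(x)+\beta_n(x)\cdot\xi$ with $\int c_n=0$ and $\operatorname{div}\beta_n=0$. For $m\geq2$ the Hilbert exponent $p=2$ is always critical. A boundary datum $u_0\in W^{1,p}(\Omega;\mathbb R^m)$ is covered by applying the theorem to $f_n(x,\nabla u_0(x)+\xi)$ and $f(x,\nabla u_0(x)+\xi)$.

The logarithmic terms are needed at every critical exponent, even for coercive integrands independent of $x$.

**Example 4.6.** Let $p$ be critical and let $P(\xi)$ be the leading $p\times p$ minor of $\xi$. Put
$$f(\xi)=2|\xi|^p,\qquad f_n(\xi)=2|\xi|^p+\theta_n(|\xi|)P(\xi),\qquad\theta_n(t)=\min\Big\{1,\frac{\log_2^+t}{n}\Big\}.$$
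Then $f_n\ge|\xi|^p$, and $f_n-f$ is a logarithmic Lagrangian of size $1/n$. By Proposition 3.5, $F_n\to F$ uniformly on bounded sets, and so in the AW sense.

Suppose that (15) and (16) hold with $L_n=0$. Pass to a subsequence and fix a point $x$ at which they hold and $a_n(x)\to0$. Both $f$ and $f_n$ have derivatives bounded by $C|\xi|^{p-1}$, uniformly in $n$. Hence, uniformly in $\xi$,
$$|\theta_n(|\xi|)P(\xi)-N_n(x,\xi)|\le o(1)(1+|\xi|^p).$$
Since $\theta_n=0$ on $[0,1]$, the coefficients of the polynomials $N_n(x,\cdot)$ tend to zero. Their degree is at most $p$, so $|\theta_n(|\xi|)P(\xi)|\le o(1)(1+|\xi|^p)$. This is false at $\xi=2^n\xi_0$, where $P(\xi_0)=1$.

The same functions show that $L$ cannot be omitted from Theorem 3.6.

The growth condition on $f$ cannot simply be dropped either.

**Example 4.7.** Let $m=1$. Let $f$ be the indicator function, with values $0$ and $+\infty$, of $\{\xi_1\ge0\}$, and let $f_n$ be that of $\{0\}$. If $u\in X$ and $\partial_1u\ge0$, then $\partial_1u=0$ and so $u=0$. Thus $F_n=F$ for every $n$. But for $\xi_1\ge0$, condition (15) forces $\eta=0$ and $|\xi|^p\le a_n(x)+\epsilon_n|\xi|^p$. This fails for large $|\xi|$ once $\epsilon_n<1$.

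## 5. Dominated convergence and well-posedness

Our first application is a counterpart, for multiple integrals, of Theorem 4.3 of [20]. Only the differences $f_n-f$ are required to grow more slowly than $|\xi|^p$.

**Corollary 5.1.** *Under Assumption 4.1, suppose that $f(x,\cdot)=\tau_{aw}-\lim f_n(x,\cdot)$ on $\mathbb M$ for almost every $x$. Suppose also that for each $\delta>0$ there is $\psi_\delta\in L^1$ with*
$$|f_n(x,\xi)-f(x,\xi)|\le\psi_\delta(x)+\delta|\xi|^p\qquad\text{for all }n.$$
*Then $F=\tau_{aw}-\lim F_n$.*

**Proof.** Fix $\delta>0$ and put
$$r_{n,\delta}(x)=\sup_\xi\Big(\min_{|\eta-\xi|\le\delta}f_n(x,\eta)-f(x,\xi)-2\delta|\xi|^p\Big)^+.$$
Define $r'_{n,\delta}$ in the same way with $f$ and $f_n$ interchanged. These functions are measurable by the projection theorem.

In both cases the expression in parentheses is at most $\psi_\delta(x)-\delta|\xi|^p$. So both functions are bounded by $\psi_\delta$, and for fixed $x$ only a bounded set of $\xi$ matters. On that set $f(x,\cdot)$ and $f_n(x,\cdot)$ are uniformly bounded. Pointwise AW-convergence therefore gives $r_{n,\delta}+r'_{n,\delta}\to0$ a.e., and hence in $L^1$.

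If $\delta_n\to0$ slowly enough, condition (ii) of Theorem 4.4 holds with $N_n=L_n=0$, $\epsilon_n=2\delta_n$ and $a_n=r_{n,\delta_n}+r'_{n,\delta_n}+\delta_n^p$. □

By Young's inequality, the domination hypothesis holds under the bound $f,f_n\le\varphi(x)|\xi|+\psi(x)$, with $\varphi\in L^{p'}$ and $\psi\in L^1$, used in [20]. It also allows coercive integrands, so it can be combined with the following result.

Recall that $F$ is Tikhonov well-posed if it has a unique minimizer and all its minimizing sequences converge to that point.

**Corollary 5.2.** *Under Assumption 4.1, let $F$ be Tikhonov well-posed, with minimizer $\bar u$. Suppose that condition (ii) of Theorem 4.4 holds, and that $f_n(x,\xi)\ge\gamma|\xi|^p-a_0(x)$ for some $\gamma>0$ and all $n$. Then $\inf F_n\to F(\bar u)$, and every sequence $u_n$ with $F_n(u_n)\le\inf F_n+o(1)$ converges to $\bar u$ strongly in $W_0^{1,p}(\Omega;\mathbb R^m)$.*

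**Proof.** By Theorem 4.4 we may use (1), and we argue as in Theorem 3.5 of [20]. Applying (1) to the constant sequence $\bar u$ gives $\limsup(\inf F_n)\le F(\bar u)$. Hence $u_n$ is bounded, by coercivity. By (1) again, there are $v_n'$ with $\|v_n'-u_n\|\to0$ and
$$F(\bar u)\le F(v_n')\le\inf F_n+o(1)\le F(\bar u)+o(1).$$
Thus the infima converge and $v_n'$ is a minimizing sequence for $F$. It follows that $v_n'\to\bar u$, and so $u_n\to\bar u$. □
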